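\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Multi-level Trust beyond Gaussian Noise:\\ A Cube-Root Law for the Worst-Case Diversity Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Under multi-level trust, each data miner receives a copy $x+sZ$ of the same $N$-dimensional data, with a noise scale $s$ set by its trust level. Li, Chen, Li and Zhang showed that when $Z$ is Gaussian, the copies can be correlated so that pooling them brings no benefit. We determine what is achievable for other noise, against arbitrary nonlinear attacks.

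We allow any noise with finite Fisher information, and require each copy to be within total variation distance $\eta$ of its prescribed law. The \emph{diversity gain} is the factor by which the Fisher information of a coalition's least perturbed copy must be multiplied for the van Trees error bound, on Gaussian data, to hold against the whole coalition. For $M$ levels and $0\le\eta\le10^{-3}$, we prove that the optimal gain, in the worst case over the noise and the levels, is $\Theta(\min\{M,(N/\eta^2)^{1/3}\})$. An on-demand scheme attains the second term for every such noise and any number of levels. The lower bound holds for every scheme. For constant $\eta$ and large $N$, it holds even for the log-concave noise of a $K$-norm mechanism. Consequently, some $K$-norm mechanisms cannot be released at multiple levels, with approximately their prescribed laws, unless the pure (Lipschitz) privacy parameter grows by a factor $\Omega(N^{1/6})$.
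\end{abstract}}
\maketitle

\section{Introduction}\label{sec:intro}
Li et al.~\cite{li} introduced multi-level trust into additive data perturbation. They identified its main threat, the \emph{diversity attack}, in which several perturbed copies are combined to learn more than the best of them reveals. Their defense gives Gaussian noise a corner-wave covariance matrix. Each copy then has exactly the law it would have had alone, and every noisier copy is a further perturbation of every cleaner one. They left open how to treat other perturbation methods and nonlinear attackers.

The two questions are linked, as the following scenario shows.
\begin{itemize}
\item An agency has settled on a non-Gaussian noise distribution, for instance the $K$-norm noise~\cite{ht} suited to its queries. It has published the distribution, and miners calibrate their methods to it.
\item The agency now wants to serve many trust levels by rescaling this noise. It can always give the copies a corner-wave covariance, which stops every linear attack. Yet, as Section~\ref{sec:case} shows, the same copies may expose the data exactly.
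\end{itemize}
Is there always a better way to correlate the copies? If not, how much must a coalition be allowed to gain? We answer both questions up to absolute constants, in the worst case over noise with finite Fisher information.

\subsection{Contributions}
The terms below are defined in Section~\ref{sec:form}.
\begin{itemize}
\item We give an on-demand scheme for every noise with finite Fisher information. For $0<\eta\le1$, each copy is within total variation $\eta$ of its prescribed law, and the diversity gain is $O((N/\eta^2)^{1/3})$ however many copies are issued (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all $N$, $M$ and $\eta\le10^{-3}$ (Theorem~\ref{thm:iid}). It applies to every scheme, including those whose noise depends on the data. If the laws must be exact, independent noise is optimal in the worst case, up to a constant.
\item We show that convexity does not remove the obstacle. For large $N$ and $\eta\le1/20$, there is a norm whose $K$-norm noise forces gain $\Omega(N^{1/3})$ (Theorem~\ref{thm:knorm}). This is our main technical result.
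\item We deduce a lower bound $\Omega(N^{1/6})$ on the pure privacy overhead of releasing that mechanism at multiple levels (Corollary~\ref{cor:dp}).
\end{itemize}

\subsection{Related Work}
Xiao et al.~\cite{xiao} solved the multi-level problem for retention replacement. Koufogiannis et al.~\cite{khp} solved it for Laplace noise under Lipschitz privacy, and the Euclidean $K$-norm mechanism is treated in~\cite{kp}. The authors of~\cite{khp} conjectured informally that lossless gradual release extends to more general mechanisms.

The closest work is that of Andersson et al.~\cite{arnp}. They obtain lossless release in arbitrary order whenever the noisier laws arise from the cleaner ones by convolution. For a scale family this is the classical property of self-decomposability. Wang et al.~\cite{wang} study collusion-resistant release with utility comparable to a single-level optimum.

Our scheme needs no convolution structure. Our lower bounds apply to all joint distributions, and so also exclude the ``weakly lossless'' releases of~\cite{arnp} for our examples. In particular, the conjecture of~\cite{khp} fails if it is read as asking to preserve the output laws of all $K$-norm mechanisms. We know of no earlier lower bound for this problem that grows with the dimension.

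If the scale may be rounded to a power of two, independent copies already have constant gain. This is the doubling baseline of~\cite{ligett}. We use it across octaves, so the difficulty lies in serving the levels within one octave.

Fisher information was used as a privacy measure in~\cite{fs,hgm}. Our hard norm is a random body in the tradition of Gluskin~\cite{gluskin}. Its analysis uses the Markov chain known as the proximal sampler~\cite{lst}, and a change of measure in the style of Donsker and Varadhan~\cite{dv}.

\subsection{Paper Layout}
Section~\ref{sec:prelim} collects standard tools, and Section~\ref{sec:form} states the problem and the main theorem. Section~\ref{sec:case} examines two levels. Section~\ref{sec:sol} presents the scheme and the lower bounds, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semi-definite order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

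\subsection{Fisher Information}
Let $Z\in\R^N$ have a density $f$ with $\sqrt f\in H^1(\R^N)$. Its Fisher information matrix
\[
J=\E\big[\nabla\ln f(Z)\,\nabla\ln f(Z)^T\big]
\]
is finite and positive definite. The matrix of $sZ$ is $J/s^2$.

\begin{lemma}\label{lem:shift}
If $\xi$ is independent of $Z$, then
\[
\TV(Z+\xi,Z)\le\tfrac12\sqrt{\E[\xi^TJ\xi]}.
\]
\end{lemma}
\begin{proof}
For a fixed vector $v$,
\[
\|f(\cdot-v)-f\|_1\le\int|\langle v,\nabla f\rangle|\le\sqrt{v^TJv}.
\]
Average over $v=\xi$ and apply Jensen's inequality.
\end{proof}

\subsection{Standard Inequalities}
\begin{enumerate}
\item[(F1)] \emph{Van Trees}~\cite{gl}. Let $X\sim\Nor(\mu,K_X)$. Suppose one observes finitely many copies $X+Z_i$, where $X$ and the $Z_i$ are independent and $Z_i$ has Fisher matrix $J_i$. Every estimator $\hat X$ satisfies
\[
\E[(\hat X-X)(\hat X-X)^T]\succeq\big(K_X^{-1}+\textstyle\sum_iJ_i\big)^{-1}.
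\]
\item[(F2)] \emph{Montgomery--Vaughan}~\cite{mv}. If real numbers $\nu_j$ are pairwise at least $\delta$ apart, then on any interval $B$,
\[
\int_B\Big|\sum_jb_je^{\mathrm{i}\nu_jv}\Big|^2dv\le\Big(|B|+\frac{2\pi}{\delta}\Big)\sum_j|b_j|^2 .
\]
\item[(F3)] \emph{Hardy}~\cite{bel}. For $N\ge4$, a line $\ell\subset\R^N$ and a smooth positive density $p$,
\[
\int\frac{p(u)\,du}{\dist(u,\ell)^2}\le\frac1{(N-3)^2}\int\frac{|\nabla p|^2}{p}.
\]
This is Hardy's inequality in dimension $N-1$, applied to $\sqrt p$ on the hyperplanes orthogonal to $\ell$.
\item[(F4)] \emph{Gross}~\cite{gross}. If $P$ has a smooth positive density $h$ relative to $Q=\Nor(0,\tau I_N)$, then $\KL(P\|Q)\le\frac\tau2\E_P|\nabla\ln h|^2$.
\item[(F5)] For probability measures $P,Q$ and any event $E$,
\[
\KL(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2 .
\]
\end{enumerate}

\section{Problem Formulation}\label{sec:form}

\subsection{Problem Settings}
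The data is a vector $x\in\R^N$, where $N$ counts all perturbed entries. The noise $Z$ is as in Section~\ref{sec:prelim}. A trust level is a scale $s>0$, and its \emph{ideal copy} is $x+sZ$.

A \emph{scheme} for levels $s_1,\dots,s_M$ is any Markov kernel from $x$ to copies $Y=(Y_1,\dots,Y_M)$. It is \emph{$\eta$-faithful} if for every $x$ and $j$, the law of $Y_j$ is within total variation $\eta$ of the law of $x+s_jZ$. Thus the probability of any outcome of any mining algorithm run on one copy changes by at most $\eta$.

\subsection{Threat Model}
A coalition holds any nonempty subset of the copies. It knows the scheme and the distribution of the data, and it may use any measurable estimator.

\subsection{Definitions}
A scheme has \emph{diversity gain at most $g$} if the following holds for every nondegenerate Gaussian data law $X\sim\Nor(\mu,K_X)$ and every coalition. If $s$ is the coalition's smallest scale, then each of its estimators satisfies
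\begin{equation}\label{eq:gain}
\E[(\hat X-X)(\hat X-X)^T]\succeq\big(K_X^{-1}+gJ/s^2\big)^{-1}.
\end{equation}
By (F1), one ideal copy satisfies (\ref{eq:gain}) with $g=1$, and $g$ independent ideal copies at level $s$ satisfy it with that $g$. For $Z\sim\Nor(0,K_X)$ and $g=1$, the right side is $\frac{s^2}{1+s^2}K_X$. This is the privacy goal of~\cite{li}, now imposed on all estimators.

We also use pure privacy in the Lipschitz form of~\cite{khp}. A kernel $x\mapsto P_x$ is \emph{$\Gamma$-private} for a norm $\|\cdot\|$ if $P_x(B)\le e^{\Gamma\|x-x'\|}P_{x'}(B)$ for all $x,x'$ and all events $B$. The \emph{$K$-norm noise} of this norm has density proportional to $e^{-\|z\|}$. Its ideal copy at level $s$ is $(1/s)$-private.

\subsection{Privacy Goal and Design Space}
The owner is given the noise and the levels, and chooses an $\eta$-faithful scheme with the least gain. Let $g^*(N,M,\eta)$ be the supremum of this optimal gain over all noise on $\R^N$ with finite Fisher information and all choices of $M$ levels.

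\begin{theorem}[Cube-root law]\label{thm:main}
For all $N,M\ge1$ and $0\le\eta\le10^{-3}$,
\[
g^*(N,M,\eta)=\Theta\Big(\min\big\{M,\,(N/\eta^2)^{1/3}\big\}\Big),
\]
with absolute implied constants. For $\eta=0$ the minimum is read as $M$.
\end{theorem}

The proof is completed in Section~\ref{ssec:lower}.

\section{Case Study}\label{sec:case}
Consider two levels $s_1<s_2$ and centered noise with finite covariance $K_Z$.

\subsection{Two False Starts}
\subsubsection{Independent Noise}
Independent copies are exactly faithful. By (F1), $M$ of them have gain at most $M$. For Gaussian noise and nearly equal levels, their gain is close to $M$.

\subsubsection{Matching the Corner-wave Covariance}
Put $Y_1=X+s_1Z$. With probability $s_1/s_2$ put $Y_2=X+s_2Z$, and otherwise use a fresh sample of the noise in $Y_2$. Both laws are exact, and the cross-covariance of the two noise vectors is $s_1^2K_Z$. Hence $Y_2-Y_1$ is uncorrelated with $X$ and $Y_1$, and the optimal linear estimator ignores it. The goal of~\cite{li} is met against linear attacks.

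Nevertheless, $(s_2Y_1-s_1Y_2)/(s_2-s_1)$ equals $X$ with probability at least $s_1/s_2$. Outside the jointly Gaussian case, second moments do not certify privacy.

\subsection{Proposed Solution}
The second attempt rescales $Y_1$ about the true data, which gives the data away. We rescale about a noisy \emph{anchor} $A=X+W$ instead:
\begin{align*}
Y_2&=A+\frac{s_2}{s_1}(Y_1-A)\\
&=X+s_2Z-\Big(\frac{s_2}{s_1}-1\Big)W .
\end{align*}
The coalition learns at most $Y_1$ and $A$. The unwanted last term is small if the levels are close or the anchor is accurate, and one anchor can serve many levels. Balancing the anchor's accuracy against the spacing of the levels produces the cube root.

\section{Solution to General Cases}\label{sec:sol}

\subsection{On Demand Generation}
Algorithm~\ref{alg} has an integer parameter $m\ge1$. It stores at most $m+1$ vectors for each octave $[r,2r)$ in which a request arrives. All noise samples are independent of each other and of $X$.

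\begin{algorithm}[hbt]
\caption{Anchored Generation}\label{alg}
\begin{algorithmic}[1]
\STATE // Input: $X$, $J$, $m$, and a requested level $s$
\STATE Let $r=2^{\lfloor\log_2s\rfloor}$, $i=\lfloor m(s/r-1)\rfloor$, $r_i=r(1+i/m)$
\STATE Unless already stored, draw $W_r\sim\Nor(0,(mJ)^{-1})$ and store $A_r=X+rW_r$
\STATE Unless already stored, draw $Z_{r,i}$ with density $f$ and store $B_{r,i}=X+r_iZ_{r,i}$
\STATE Output $Y_s=A_r+(s/r_i)(B_{r,i}-A_r)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $Z$ have finite Fisher information, let $\eta>0$, and put $m=\lceil(N/4\eta^2)^{1/3}\rceil$. For any finite set of levels, requested in any order, Algorithm~\ref{alg} is $\eta$-faithful and has diversity gain at most $11m$.
\end{theorem}
\begin{proof}
We have $Y_s=X+s(Z_{r,i}-\alpha W_r)$, where
\[
0\le\alpha=\frac{r(s-r_i)}{r_is}\le\frac1m .
\]
Since $\E[W_r^TJW_r]=N/m$, Lemma~\ref{lem:shift} bounds the total variation error by $\frac12\sqrt{N/m^3}\le\eta$.

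The vectors stored for the octave $[r,2r)$ are independent additive copies whose Fisher matrices sum to at most $2mJ/r^2$. A coalition with smallest scale $s\in[r,2r)$ sees a function of the vectors stored for $r,2r,4r,\dots$. Their Fisher matrices sum to at most
\[
\frac43\cdot\frac{2mJ}{r^2}\preceq\frac{11mJ}{s^2}.
\]
Now apply (F1).
\end{proof}

\subsection{Limits of Every Scheme}\label{ssec:lower}
Our lower bounds exhibit data on which a reconstruction attack succeeds. Fix $\eta>0$ and an $\eta$-faithful scheme with levels in $[1,2)$, and put
\[
\sigma=2\eta/\sqrt{\tr J}.
\]
For data $X\sim\Nor(\mu,\sigma^2I_N)$, let
\[
\Ex(\mu)=\E\big|\E[X\mid Y]-\mu\big|^2 .
\]
This is the amount by which the best attack on all $M$ copies lowers the total squared error below its prior value $N\sigma^2$. Define
\[
\rho=\sup_\mu\frac{\Ex(\mu)}{\sigma^4\tr J}.
\]
Because $\sigma^2I_N-(\sigma^{-2}I_N+gJ)^{-1}\preceq g\sigma^4J$, no attack on one ideal copy lowers the error by more than $\sigma^4\tr J$. For the same reason,
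\begin{equation}\label{eq:rho}
\text{diversity gain}\ \ge\ \rho .
\end{equation}

The next lemma turns a bound on $\rho$ into a smoothness property of posterior densities.

\begin{lemma}\label{lem:reduce}
For $R>0$, draw $U\sim\Nor(0,R^2I_N)$, then $X\sim\Nor(U,\sigma^2I_N)$, then $Y$ from the scheme.
\begin{enumerate}
\item[(a)] The law of $Y_j-U$ is within total variation $2\eta$ of the law of $s_jZ$.
\item[(b)] Given $Y=y$, the vector $U$ has a smooth positive density $p_y$, and
\[
\Fi:=\E|\nabla\ln p_Y(U)|^2\le N/R^2+\rho\tr J .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Refer to Appendix~\ref{app:reduce}.
\end{proof}

It therefore suffices to bound $\Fi$ from below, uniformly in $R$.

\subsubsection{Noise with Independent Coordinates}
\begin{theorem}\label{thm:iid}
Let $N,M\ge1$ and $0<\eta\le10^{-3}$. There are a noise with i.i.d.\ coordinates and finite Fisher information, and $M$ levels in $[1,2)$, such that every $\eta$-faithful scheme has
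\[
\rho\ge c\min\big\{M,(N/\eta^2)^{1/3}\big\}.
\]
\end{theorem}
\begin{proof}
Refer to Appendix~\ref{app:iid}.
\end{proof}

\begin{remark}
The noise is Gaussian with a faint ripple. Different levels have different ripple frequencies, so they carry nearly orthogonal information about $X$ under any coupling. The only way around this is to localize $X$ so well that the frequencies cannot be resolved, and that leaks information too.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, use the better of independent noise and Theorem~\ref{thm:upper}. For $\eta>0$, the lower bound is Theorem~\ref{thm:iid} with (\ref{eq:rho}). An exactly faithful scheme is $\eta'$-faithful for every $\eta'>0$. So for $\eta=0$, apply Theorem~\ref{thm:iid} with $\eta'$ small enough that $(N/\eta'^2)^{1/3}\ge M$.
\end{proof}

\subsubsection{Log-concave Noise}
A log-concave density cannot carry such ripples. The next theorem shows that in high dimension, the facets of a convex body can play the same role.

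\begin{theorem}\label{thm:knorm}
For all sufficiently large $N$ and all $1\le M\le N^{1/3}$, there is a norm on $\R^N$ with $|z|\le\|z\|\le C|z|$ that has the following property. For its $K$-norm noise and the levels $s_j=1+(j-1)/M$, every $\frac1{20}$-faithful scheme has $\rho\ge cM$.
\end{theorem}
\begin{proof}
Refer to Appendix~\ref{app:knorm}.
\end{proof}

With Theorem~\ref{thm:upper}, this shows that for fixed $0<\eta\le1/20$ and large $N$, the worst-case gain over $K$-norm noise and all sets of levels is $\Theta(N^{1/3})$.

\begin{cor}\label{cor:dp}
For all sufficiently large $N$ there are a norm and $\lfloor N^{1/3}\rfloor$ levels with the following property. Each ideal $K$-norm copy is $1$-private, but every $\frac1{20}$-faithful joint release that is $\Gamma$-private has $\Gamma\ge cN^{1/6}$.

Conversely, for every norm and every $\eta>0$, there is an on-demand $\eta$-faithful scheme for its $K$-norm noise in which the view of a coalition with smallest scale $s$ is $(8\lceil\sqrt{N/(2\eta)}\,\rceil/s)$-private.
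\end{cor}
\begin{proof}
Refer to Appendix~\ref{app:dp}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
Every additive noise with finite Fisher information supports on-demand multi-level trust, up to total variation $\eta>0$, with a gain that does not grow with the number of levels. In the worst case, that gain is a cube root of $N/\eta^2$. The dimension dependence persists for $K$-norm mechanisms.

The results have limits. The benchmark (\ref{eq:gain}) is based on Fisher information, so it says nothing about noise such as the uniform distribution. The lower bounds concern data whose variance is small relative to the noise. There the coalition explains many times more variance than one ideal copy can, but it need not reconstruct the data accurately. They also depend on preserving the prescribed laws.

Two questions remain open. For $K$-norm mechanisms under pure privacy, the exponent of the overhead lies between $1/6$ and $1/2$. We also do not know the optimal gain for log-concave noise when the laws must be exact.

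\appendices

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
By faithfulness, $Y_j-U$ is within $\eta$ of $s_jZ+\sigma W$, where $W$ is an independent standard Gaussian vector. By Lemma~\ref{lem:shift}, the latter is within $\frac12\sigma\sqrt{\tr J}=\eta$ of $s_jZ$. This proves (a).

Let $k(u|x)$ be the Gaussian density of $U$ given $X=x$. Since $U$ and $Y$ are independent given $X$,
\[
p_y(u)=\E[k(u|X)\mid Y=y],
\]
which is smooth and positive. From $\nabla_u\ln k(u|x)=-u/R^2+(x-u)/\sigma^2$ we obtain
\[
\nabla\ln p_Y(U)=-\frac U{R^2}+\frac{\E[X-U\mid U,Y]}{\sigma^2}.
\]
The two terms are orthogonal because $\E[X-U\mid U]=0$. Hence $\Fi=N/R^2+\E[\Ex(U)]/\sigma^4$, which gives (b).

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\subsection{The Noise}
Put $\omega=\sqrt N/(4\eta)$ and $a=120/\omega$. Then $\omega\ge250$ and $a\sqrt N\le1/2$. Let the coordinates of $Z$ be independent with density
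\[
\frac{e^{-v^2/2}\,(1+a\cos\omega v)}{\sqrt{2\pi}\,(1+ae^{-\omega^2/2})}.
\]
Its logarithmic derivative is $-v-120\sin(\omega v)/(1+a\cos\omega v)$, so $\tr J\le CN$. We have $\E|Z_1|\le1.2$, and the Gaussian characteristic function gives
\[
|\E\cos\omega Z_1|\le a,\qquad\E\sin^2\omega Z_1\ge0.49 .
\]
Choose the levels by $1/s_j=1-(j-1)/(2M)$.

\subsection{A Test Field}
Define
\[
T(z)=\frac1{\sqrt N}\sum_i\cos\omega z_i,\quad V(z)=\frac1N\sum_i\sin^2\omega z_i ,
\]
and $\chi(v)=1/(1+v^2)$. Let $h(z)\in\R^N$ have coordinates $\chi(T(z))\sin\omega z_i$. Then
\[
\dv h=\omega\sqrt N\,\big(T\chi(T)-\chi'(T)V\big),
\]
so $|\dv h|\le\frac32\omega\sqrt N$. The factor $\chi$ is included to obtain this bound.

At $z=Z$ we have $\E T^2\le1+Na^2\le2$. By Cauchy--Schwarz and $V\le1$,
\[
\E[\chi(T)V]\ge\frac{(\E V)^2}{\E[1+T^2]}\ge0.08 .
\]
Integration by parts now gives
\begin{align*}
\E\dv h(Z)&=\E\Big[\chi(T)\sum_i\Big(Z_i\sin\omega Z_i+\frac{120\sin^2\omega Z_i}{1+a\cos\omega Z_i}\Big)\Big]\\
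&\ge-1.2N+80\cdot0.08N\ge5N .
\end{align*}
By Lemma~\ref{lem:reduce}(a), replacing $Z$ by $(Y_j-U)/s_j$ changes this expectation by at most $6\eta\omega\sqrt N=1.5N$.

Put $H(u)=\sum_js_j\,h((Y_j-u)/s_j)$. Then $-\E\dv H(U)\ge3NM$. Integrating by parts against $p_Y$ and applying Cauchy--Schwarz,
\begin{equation}\label{eq:stein}
9N^2M^2\le\Fi\cdot\E|H(U)|^2 .
\end{equation}

\subsection{The Levels Are Nearly Orthogonal}
Let $q$ be a smooth probability density on $\R$ with $q'\in L^1$. The number of components of $\{q>t\}$ integrates over $t>0$ to $\|q'\|_1/2$. Apply (F2) to each component and integrate over $t$. For $\delta$-separated frequencies this gives
\begin{equation}\label{eq:sieve}
\int\Big|\sum_jb_je^{\mathrm{i}\nu_jv}\Big|^2q(v)\,dv\le\Big(1+\frac{\pi\|q'\|_1}{\delta}\Big)\sum_j|b_j|^2 .
\end{equation}

Condition on $Y$ and on all coordinates of $U$ except the $i$th. Let $q$ be the conditional density of $U_i$. For any real $T_0$, the function
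\[
v\mapsto\chi\big(T_0+N^{-1/2}\cos v\big)\sin v
\]
is odd and $2\pi$-periodic, and its second derivative is bounded by an absolute constant. Expanding it in a sine series,
\[
H_i(u)=\sum_{k\ge1}\sum_{j=1}^Mb_{jk}\sin\frac{k\omega(Y_{j,i}-u_i)}{s_j},
\]
where $|b_{jk}|\le C/k^2$ and $b_{jk}$ does not depend on $u_i$.

For each $k$, the frequencies $\pm k\omega/s_j$ are at least $\omega/(2M)$ apart. Apply (\ref{eq:sieve}) for each $k$, and then the triangle inequality in $L^2(q)$:
\[
\int H_i^2\,q\le CM\big(1+M\|q'\|_1/\omega\big).
\]
The average of $\|q'\|_1$ is $\E|\partial_i\ln p_Y(U)|$, and these averages sum over $i$ to at most $\sqrt{N\Fi}$. Therefore
\[
\E|H(U)|^2\le CMN\big(1+M\sqrt{\Fi/N}/\omega\big).
\]
Substituting in (\ref{eq:stein}),
\[
M\le C\,\frac\Fi N\Big(1+\frac M\omega\sqrt{\frac\Fi N}\Big).
\]
Hence $\Fi\ge cN\min\{M,\omega^{2/3}\}$. Let $R\to\infty$ in Lemma~\ref{lem:reduce}(b) and use $\tr J\le CN$ to finish the proof.

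\section{Proof of Theorem~\ref{thm:knorm}}\label{app:knorm}
We cut exponentially many random caps from the Euclidean ball, in such a way that a uniform direction is almost always cut but the direction of the noise usually is not. If $\Fi$ were small, a walk inside the posterior would find many well-separated uncut directions while staying close in relative entropy to a Gaussian walk. We choose the caps so that this is impossible.

Fix the parameters
\begin{gather*}
\lambda=5\cdot10^4,\qquad\kappa=\frac1{20\lambda},\qquad t=\sqrt{\kappa N},\\
\tau=100/\kappa,\qquad n=N^2,\qquad L=\lceil16\ln n\rceil .
\end{gather*}
All $o(1)$ terms refer to $N\to\infty$ and are uniform in $M\le N^{1/3}$. Let $\bar\Phi$ be the standard Gaussian tail function.

\subsection{The Random Norm}
Let $\Pi$ be a Poisson process on $\R^N$ with intensity measure
\[
\nu=\frac{\lambda}{2\bar\Phi(t)}\,\Nor(0,I_N),
\]
and define
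\[
\|z\|=\max\Big\{|z|,\ \max_{a\in\Pi}|\langle a,z\rangle|/t\Big\}.
\]
For a unit vector $\theta$, the set $S_\theta=\{a:|\langle a,\theta\rangle|>t\}$ has $\nu(S_\theta)=\lambda$. Let $\A$ be the set of unit vectors with $\Pi\cap S_\theta=\emptyset$, that is, with $\|\theta\|=1$.

The total mass of $\nu$ is $e^{\kappa N/2+O(\ln N)}$, and a standard Gaussian vector has length above $2\sqrt N$ with probability at most $e^{-0.8N}$. So with probability $1-o(1)$, all points of $\Pi$ have length at most $2\sqrt N$. In that case
\begin{equation}\label{eq:lip}
|z|\le\|z\|\le2|z|/\sqrt\kappa,\qquad\tr J\le4/\kappa .
\end{equation}

The direction of the $K$-norm noise $Z$ has density proportional to $\|\theta\|^{-N}$ with respect to the uniform probability measure $d\theta$. We have $\E\int_\A d\theta=e^{-\lambda}$. Also,
\begin{align*}
\E\int\|\theta\|^{-N}d\theta
&=\int_0^\infty e^{-w}\exp\Big(-\lambda\frac{\bar\Phi(te^{w/N})}{\bar\Phi(t)}\Big)dw\\
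&\longrightarrow\int_0^\infty\exp(-w-\lambda e^{-\kappa w})\,dw\\
&\le\frac{e^{-\lambda}}{1-\lambda\kappa}=\frac{20}{19}e^{-\lambda},
\end{align*}
by dominated convergence and $e^{-\kappa w}\ge1-\kappa w$.

For large $N$, the variable $\int_\A d\theta-0.9\int\|\theta\|^{-N}d\theta$ therefore has mean at least $e^{-\lambda}/20$. It is at most $1$, so it is positive with probability at least $e^{-\lambda}/20$. When it is positive,
\begin{equation}\label{eq:uncut}
\Pr[Z/|Z|\in\A]\ge0.9 .
\end{equation}

For nonzero $z,z'$, put $d(z,z')=t\sin\angle(z,z')$. This is a metric on lines through the origin. We claim that
\begin{equation}\label{eq:overlap}
\nu(S_\theta\cap S_{\theta'})\le2\lambda\,e^{-d(\theta,\theta')^2/8}.
\end{equation}
Indeed, if two standard Gaussians with correlation $\gamma>-1$ both exceed $t$, their sum exceeds $2t$. The probability of this is
\[
\bar\Phi\Big(t\sqrt{\tfrac2{1+\gamma}}\Big)\le\bar\Phi(t)\,e^{-\frac{t^2}2\cdot\frac{1-\gamma}{1+\gamma}}\le\bar\Phi(t)\,e^{-t^2(1-\gamma^2)/8},
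\]
since $\bar\Phi(v)e^{v^2/2}$ is decreasing. For $\gamma=-1$ the probability is zero. Summing over the four choices of signs gives (\ref{eq:overlap}).

\subsection{A Rare Event}
A \emph{configuration} is a list of vectors
\[
(\xi_1,\dots,\xi_M;\ G_1,G_1',\dots,G_n,G_n')
\]
in $\R^N$. Its \emph{points} are
\[
z_{kj}=\xi_j-\sum_{i\le k}(G_i-G_i'),\qquad k\in[n],\ j\in[M].
\]
We call $k$ the time. Under the reference law $Q$, all the vectors are independent, with $\xi_j\sim\Nor(0,NI_N)$ and $G_k,G_k'\sim\Nor(0,\tau I_N)$. This law does not depend on $\Pi$.

Call $F\subseteq[n]\times[M]$ \emph{sparse} if every $(k,j)\in F$ satisfies $0<|z_{kj}|\le3N$ and
\[
\sum_{l\ne j:\ (k,l)\in F}d(z_{kj},z_{kl})^{-2}\le1 .
\]
Subsets of sparse sets are sparse. Let $E$ be the event that there is a sparse $F$ with $|F|\ge nM/4$, all of whose points have their directions in $\A$.

\begin{lemma}\label{lem:rare}
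With probability $1-o(1)$ over $\Pi$, we have $Q(E)\le e^{-nM}$.
\end{lemma}
\begin{proof}
\emph{Step 1: few times are bad.} Call time $k$ \emph{bad} if there are $k'<k$ and $j,l\in[M]$ with
\[
\dist(z_{kj},\R z_{k'l})\le3N\sqrt r/t,\qquad r=\min\{k-k',L\}.
\]
Fix $k',j,l$ and condition on the configuration up to time $k-r$. This determines $z_{k'l}$, and $z_{kj}$ is then Gaussian with covariance $2\tau rI_N$. Project onto the orthogonal complement of $z_{k'l}$.

The unit ball of $\R^{N-1}$ has volume at most $(2\pi e/(N-1))^{(N-1)/2}$. Multiplying the volume of the relevant ball by the maximum of the Gaussian density bounds the conditional probability by
\[
\Big(\frac{9eN}{200(N-1)}\Big)^{(N-1)/2}\le2^{-(N-1)}.
\]
So, given the configuration up to time $\max\{k-L,0\}$, time $k$ is bad with probability at most $\beta=nM^22^{-(N-1)}$.

If at least $n/8$ times are bad, some residue class modulo $L$ contains at least $n/(8L)$ of them. A union bound over sets of times shows that this has $Q$-probability at most $2^n\beta^{n/(8L)}$. For large $N$ this is at most $e^{-2nM}$, because $N/L$ grows faster than $N^{1/3}$.

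\emph{Step 2: separated points are unlikely to be all uncut.} Fix a configuration and a sparse set $F$ that uses no bad time. Let $z$ be a point of $F$ at time $k$. We bound the sum of $e^{-d(z,z')^2/8}$ over the other points $z'$ of $F$ at times up to $k$.

Since $e^{-v/8}\le3/v$ for $v>0$, the other points at time $k$ contribute at most $3$.

Now take $k'<k$ and $r=\min\{k-k',L\}$. As $k$ is not bad and $|z|\le3N$, every point $z'$ of $F$ at time $k'$ has $d(z,z')^2>r\ge1$. If there are such points, let $z_0$ be the nearest to $z$ in the metric $d$. Then $d(z_0,z')\le2d(z,z')$ for all of them, and sparsity at $z_0$ gives
\[
\sum_{z'}d(z,z')^{-2}\le1+4=5 .
\]
For $v\ge r$ we have $e^{-v/8}\le6e^{-r/16}/v$. Hence time $k'$ contributes at most $30e^{-r/16}$. All earlier times together contribute at most $30(16+ne^{-L/16})\le510$.

Write $S_v$ for the set $S_\theta$ belonging to the direction of the point indexed by $v\in F$. By (\ref{eq:overlap}),
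\[
\sum_{v,v'\in F}\nu(S_v\cap S_{v'})\le\lambda|F|\,(1+6+4\cdot510)=2047\lambda|F| .
\]
Cauchy--Schwarz, applied to $\sum_v1_{S_v}$, gives
\[
\nu\Big(\bigcup_{v\in F}S_v\Big)\ge\frac{\lambda|F|}{2047}.
\]
If $|F|\ge nM/8$, the right side is at least $3nM$. Then the probability over $\Pi$ that all directions of $F$ lie in $\A$ is at most $e^{-3nM}$.

\emph{Step 3: conclusion.} Suppose $E$ occurs and fewer than $n/8$ times are bad. Deleting the bad times from $F$ leaves a sparse set of size at least $nM/8$. There are at most $2^{nM}$ candidate sets, so
\[
\E_\Pi\,Q(E)\le e^{-2nM}+2^{nM}e^{-3nM}\le2e^{-2nM}.
\]
Markov's inequality finishes the proof.
\end{proof}

The probability $e^{-\lambda}/20$ obtained for (\ref{eq:uncut}) does not depend on $N$. So for large $N$ we can fix a realization of $\Pi$ for which (\ref{eq:lip}), (\ref{eq:uncut}) and $Q(E)\le e^{-nM}$ all hold. This fixes the norm, before any scheme is chosen.

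\subsection{From a Scheme to a Configuration}
Take any $\frac1{20}$-faithful scheme, and let $U,Y,p_y,\Fi$ be as in Lemma~\ref{lem:reduce}. Draw independent standard Gaussian vectors $W_1,\dots,W_M$, and put
\begin{align*}
Y_j'&=Y_j+W_j/N,\\
\xi_j&=(Y_j-U)\,1\{|Y_j-U|\le3N\}+W_j/N .
\end{align*}
Set $U_0=U$. For $k=1,\dots,n$, draw a fresh $G_k\sim\Nor(0,\tau I_N)$. Then draw $U_k$ from the density proportional to
\[
p_Y(u)\exp\big(-|U_{k-1}+G_k-u|^2/(2\tau)\big),
\]
and put $G_k'=U_{k-1}+G_k-U_k$.

Each step adds noise and resamples from the resulting conditional law, so it preserves $p_Y$. Thus $(U_k,Y,Y')$ has the same law as $(U,Y,Y')$ for every $k$. Moreover, whenever $|Y_j-U|\le3N$,
\begin{equation}\label{eq:points}
z_{kj}=Y_j'-U_k\qquad\text{for all }k .
\end{equation}

Let $P$ be the law of this configuration. We bound $\KL(P\|Q)$ by the chain rule.
\begin{itemize}
\item The law of $(\xi_j)_j$ is a mixture of Gaussians with covariance $N^{-2}I$ and with mean vectors of length at most $3N$ in each block. By convexity it contributes at most $CMN\ln N$.
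\item Each $G_k$ contributes zero.
\item Condition on $Y$ and on everything drawn before $U_k$. Relative to $\Nor(0,\tau I_N)$, the vector $G_k'$ has density proportional to $v\mapsto p_Y(U_{k-1}+G_k-v)$. By (F4), its relative entropy is on average at most $\frac\tau2\E|\nabla\ln p_Y(U_k)|^2=\tau\Fi/2$. By convexity, conditioning only on the earlier part of the configuration cannot increase this.
\end{itemize}
Altogether,
\begin{equation}\label{eq:kl}
\KL(P\|Q)\le CMN\ln N+n\tau\Fi/2 .
\end{equation}

\subsection{The Rare Event Is Likely if $\Fi$ Is Small}
Put $\hat z_{kj}=Y_j'-U_k$. By Lemmas~\ref{lem:shift} and~\ref{lem:reduce} and (\ref{eq:lip}), its law is within $0.1+o(1)$ of the law of $s_jZ$. Call $(k,j)$ \emph{typical} if the direction of $\hat z_{kj}$ lies in $\A$ and
\[
\big||\hat z_{kj}|-s_jN\big|\le N/(4M).
\]
The variable $\|Z\|$ has the Gamma distribution with mean and variance $N$. It is at least $|Z|$, with equality when $Z/|Z|\in\A$. By (\ref{eq:uncut}), Chebyshev'sinequality and $M^2=o(N)$,
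\begin{equation}\label{eq:typ}
\begin{split}
\Pr[(k,j)\text{ is typical}]&\ge0.8-o(1),\\
\Pr[\,|Y_j-U|>3N\,]&\le0.1+o(1).
\end{split}
\end{equation}

Suppose $(k,j)$ and $(k,l)$ are typical, with $j\ne l$. Both vectors have length at most $3N$, and
\[
|Y_j'-Y_l'|\ge\big||\hat z_{kj}|-|\hat z_{kl}|\big|\ge\frac{|j-l|\,N}{2M}.
\]
Let $\ell_{jl}$ be the line through $Y_j'$ and $Y_l'$. Computing the area of the triangle $U_kY_j'Y_l'$ in two ways gives
\[
\sin\angle(\hat z_{kj},\hat z_{kl})\ge\frac{|j-l|\,\dist(U_k,\ell_{jl})}{18MN}.
\]
Given $(Y,Y')$, the line is fixed and $U_k$ has density $p_Y$. So (F3) yields
\[
\E\dist(U_k,\ell_{jl})^{-2}\le\frac{\Fi}{(N-3)^2}.
\]

Let $\Sigma_{kj}$ be the sum of $d(\hat z_{kj},\hat z_{kl})^{-2}$ over those $l\ne j$ for which both $(k,j)$ and $(k,l)$ are typical. Since $\sum_{l\ne j}(j-l)^{-2}\le4$ and $t^2=\kappa N$,
\[
\E\,\Sigma_{kj}\le C_1M^2\Fi/N
\]
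for an absolute constant $C_1$. There are now two cases.

\emph{Case 1: $C_1M^2\Fi/N>0.1$.} Then $\Fi\ge cN/M^2\ge cM$, because $M^3\le N$.

\emph{Case 2: $C_1M^2\Fi/N\le0.1$.} Let $F$ consist of the typical pairs $(k,j)$ with $|Y_j-U|\le3N$ and $\Sigma_{kj}\le1$. By (\ref{eq:points}), $F$ is sparse and all of its directions lie in $\A$. By (\ref{eq:typ}) and Markov's inequality, each pair belongs to $F$ with probability at least $0.6-o(1)\ge1/2$. Hence $|F|\ge nM/4$ with probability at least $1/3$, and so $P(E)\ge1/3$.

Combining (F5), the bound $Q(E)\le e^{-nM}$ and (\ref{eq:kl}),
\[
\frac{nM}3-\ln2\le CMN\ln N+\frac{n\tau\Fi}2 .
\]
As $n=N^2$, this gives $\Fi\ge M/(2\tau)$ for large $N$.

In both cases,
\begin{equation}\label{eq:final}
\Fi\ge cM\qquad\text{for every }R>0 .
\end{equation}
Letting $R\to\infty$ in Lemma~\ref{lem:reduce}(b) and using $\tr J\le4/\kappa$ proves Theorem~\ref{thm:knorm}.

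\section{Proof of Corollary~\ref{cor:dp}}\label{app:dp}
Take the norm and levels of Theorem~\ref{thm:knorm} with $M=\lfloor N^{1/3}\rfloor$. All levels are at least $1$, so each ideal copy is $1$-private.

Suppose a $\frac1{20}$-faithful scheme is $\Gamma$-private. Averaging over $X-U$ shows that the kernel from $U$ to $Y$ is $\Gamma$-private as well. Let $\pi$ be the density of $U$. By Bayes' rule, for almost every $u$ this kernel has density $y\mapsto p_y(u)/\pi(u)$ relative to the law of $Y$.

Apply privacy on a countable dense set of such $u$, and use continuity in $u$ together with (\ref{eq:lip}). It follows that for almost every $y$, the function $\ln(p_y/\pi)$ is $(2\Gamma/\sqrt\kappa)$-Lipschitz in the Euclidean norm. Therefore
\[
\sqrt\Fi\le\sqrt N/R+2\Gamma/\sqrt\kappa .
\]
Letting $R\to\infty$ and using (\ref{eq:final}) gives $\Gamma\ge c\sqrt M\ge cN^{1/6}$.

For the converse, run Algorithm~\ref{alg} with $m=\lceil\sqrt{N/(2\eta)}\,\rceil$, but draw each $W_r$ from the law of $Z/m$. The logarithm of the noise density is $1$-Lipschitz for $\|\cdot\|$, so the proof of Lemma~\ref{lem:shift} gives $\TV(Z+v,Z)\le\|v\|/2$. The shift $\alpha W_r$ in the proof of Theorem~\ref{thm:upper} has expected norm at most $N/m^2$. Hence the scheme is $\eta$-faithful.

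In the octave $[r,2r)$, the anchor is $(m/r)$-private, and each of the at most $m$ other stored vectors is $(1/r)$-private. Privacy parameters of independent releases add. Summing over $r,2r,4r,\dots$ gives $4m/r\le8m/s$ for a coalition with smallest scale $s\in[r,2r)$.

\end{document}
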